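# Distance Comparisons Determine a Metric up to a Concave Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rank-model (R-model), a metric $d$ on $n$ points is accessible only through a quadruplet oracle, which compares two distances and makes persistent random errors. Earlier work designed algorithms for individual clustering objectives in this model. We show that the oracle reveals the whole metric, up to one unknown function of one variable.

From comparisons alone we compute, in polynomial time, an explicit metric $\rho$ such that $d\le f(\rho)\le 11d$ for some nondecreasing concave $f$. Noise affects only the upper bound, and only for $O(\log n)$ pairs at each distance threshold. Both the unknown function and the logarithmic number of exceptions are unavoidable. The construction uses $O(n^2\log n)$ queries in general metrics, which is nearly optimal, and $n\,\mathrm{polylog}\,n$ queries in doubling metrics.

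It follows that optimizing from exact comparisons is equivalent, up to a constant factor, to optimizing for all concave transforms of a known metric at once. We use this to obtain constant-factor comparison-based algorithms for minimum-cost perfect matching and for constrained forest problems such as Steiner forest. Under noise, these guarantees exclude polylogarithmically many edges. We also build one hierarchy that gives constant-factor bicriteria $k$-median and $k$-means solutions for every $k$.

## 1 Introduction

Algorithms for clustering and network design add and scale distances. A person or a learned model can often say which of two pairs of objects is more similar, but cannot supply numbers that support such arithmetic. The R-model, first studied for clustering by Addanki, Galhotra and Saha [1], captures this situation. Its only operation is a noisy comparison of two distances.

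Galhotra, Raychaudhury and Sintos [14] showed that comparisons alone cannot give a constant approximation for $k$-median, and they added an exact distance oracle. Raychaudhury et al. [23] reduced the number of exact queries to $\mathrm{polylog}\,n$. Raychaudhury, Esmailpour, Galhotra and Sintos [22] then removed the distance oracle by allowing $k\,\mathrm{polylog}\,n$ centers. They asked how much can be achieved with comparisons alone, and named hierarchical clustering, sum-of-radii clustering and graph problems as open cases. We approach these cases through two general questions.

*What does a noisy quadruplet oracle reveal about an arbitrary finite metric, and which optimization problems does this information suffice for?*

*In a doubling metric, can the same information be collected with a near-linear number of queries?*

There is an evident obstruction. If $f$ is concave and strictly increasing with $f(0)=0$, then $d$ and $f\circ d$ are metrics with the same oracle. Our main theorem says that, up to a constant factor, one concave function accounts for all of the uncertainty.

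### 1.1 Problem Setup and Contributions

Let $(V,d)$ be a metric space with $|V|=n$. For $U\subseteq V$, let $E(U)$ be the set of pairs of distinct points of $U$, which we also call edges. Put $N=\binom n2$. The doubling dimension is at most $\delta$ if every ball can be covered by $2^\delta$ balls of half the radius.

We assume that an integer $\Phi$ bounding the ratio of any two nonzero distances is known. It affects only the running time, which is polynomial in $n$ and $\log\Phi$ (see also Remark D.4).

**R-model.** The oracle receives two edges and reports the shorter one, with ties broken by a fixed order. Errors are independent across unordered pairs of edges, and repeating a query repeats its answer. We use the two regimes covered by the sorting algorithm of [15]: every error probability equals a constant $\varphi<1/4$, or the probabilities vary and are at most a constant $\varphi<1/11$. A *perfect* oracle makes no errors. "With high probability" means with probability $1-n^{-\Omega(1)}$.

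**Clustering cost.** Let $\mathrm{OPT}_k^p=\min_{|C|=k}\sum_v d(v,C)^p$, and let $\mathrm{OPT}_k^\infty$ be the optimal $k$-center radius. Following [22], a $\gamma$-Coreset+ is a set of centers with a mapping $M$ from $V$ to the centers such that $\sum_v d(v,M(v))^p\le\gamma\,\mathrm{OPT}_k^p$.

**Proxies.** A *concave transform* is a nondecreasing concave function $f:(0,\infty)\to(0,\infty)$. It is subadditive and satisfies $f(cx)\le cf(x)$ for $c\ge1$. Applying it to the nonzero distances of a metric gives a metric.

**Definition 1.1.** A metric $\rho$ on $V$ is an *$(a,L)$-proxy* for $d$ if some concave transform $f$ has the following properties.

- **(P1)** Every edge $e$ satisfies $d(e)\le f(\rho(e))$.
- **(P2)** For every $\tau>0$, at most $L$ edges satisfy both $d(e)\le\tau$ and $f(\rho(e))>a\tau$.

For $L=0$ this says that $d\le f\circ\rho\le a\,d$. An algorithm outputs $\rho$ and never learns $f$.

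**Our Results.**

- We compute an $(11,O(\log n))$-proxy for any metric with $O(n^2\log n)$ queries. The number of exceptions is asymptotically optimal, and the query bound is optimal within a factor $O(\log^2 n)$.
- In doubling metrics, we compute an $(O(1),\mathrm{polylog}\,n)$-proxy with $n\,\mathrm{polylog}\,n$ queries.
- For every continuous, monotone, homogeneous objective, we characterize the best deterministic ratio achievable with a perfect oracle, up to a factor of $11$.
- We give constant-factor algorithms for perfect matching and constrained forests, and nested $O(1)$-Coreset+ solutions for all $k$.
- For the remaining problems named in [22], we show that the best ratio for sum-of-radii with a perfect oracle is $\Theta(k)$. Under uniform noise of known rate, minimum spanning tree has a constant expected ratio.

| | Distance oracle | Output | General | Doubling |
|---|---|---|---|---|
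| [23] | required | approximate distances, for polynomial spread | – | $\tilde O(n)$ |
| [22] | none | Coreset+ for one $k$ | $\tilde O(nk)$ | $\tilde O(n+k^2)$ |
| **New** | none | proxy; matchings; forests; nested Coreset+ for all $k$ | $\tilde O(n^2)$ | $\tilde O(n)$ |

*Table 1: Quadruplet queries. In our doubling bound, the exponent of the hidden logarithm depends on $\delta$. For one small $k$ in a general metric, [22] uses fewer queries.*

### 1.2 Related Work

The closest algorithmic result is the data structure of [23]. It approximates all distances in a doubling metric of polynomial spread, but needs exact distance queries for calibration.

Recovery from exact comparisons is known under continuity assumptions. Kleindessner and von Luxburg [19] and Arias-Castro [3] treat dense samples of Euclidean domains. Le Gouic [20] treats geodesic spaces and their dense samples, and points out that subadditive transforms prevent recovery in general. Our theorem applies to every finite metric. Its proof is related to Frink's chaining argument for metrization [13].

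The classical comparison-based heuristic for metric perfect matching is the greedy algorithm, with ratio $\Theta(n^{\log_2(3/2)})$ [24]. We know of no earlier constant-factor algorithm that only compares edge lengths. A separate line of work assumes that each point ranks the others. It covers clustering [4], spanning trees [16] and bipartite matching, where the agents' rankings alone force ratio $\Omega(\log n)$ [2].

We borrow several tools.

- The doubling algorithm uses ring separators [18] and the idea behind well-separated pairs [5]. Its bundles play the role of the kernel sets of [22].
- The selection of layers in Appendix D follows Goel and Post [11]. Their costs are concave in the flow on an edge, whereas ours are concave in its length. The augmentation step resembles the framework of [21].
- Appendix E uses the greedy covering argument of Charikar et al. [6]. Hierarchies for known distances were studied in [7, 10].

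## 2 Technical Preliminaries

The *dislocation* of an item in an ordering is the absolute difference between its position and its true rank. We use two results of Geissmann, Leucci, Liu and Penna.

**Lemma 2.1** ([15], RiffleSort and Theorem 4.10). *Under our noise assumptions:*

1. *One can order $m$ items with $O(m\log m)$ comparisons so that, with probability $1-O(1/m)$, the maximum dislocation is $O(\log m)$ and the total dislocation is $O(m)$.*
2. *Let $S$ be a sequence of $m$ items with maximum dislocation at most $w$, where $w\ge\ln m$. Let $x\notin S$, and suppose that $S$ is independent of the errors between $x$ and its items. Then $O(\log m)$ comparisons with $x$ estimate its rank in $S$ within $O(w)$, with probability $1-O(m^{-6})$.*

The next definition allows errors in both rank and length.

**Definition 2.2.** For $\alpha\ge1$ and an integer $D\ge0$, a sequence of edges $e_1,e_2,\dots$ is *$(\alpha,D)$-sorted* if $d(e_i)\le\alpha\,d(e_j)$ whenever $j\ge i+D$.

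Subsequences inherit this property. An ordering of maximum dislocation $w$ is $(1,2w)$-sorted. The cases $D=0$ and $D=1$ coincide.

For an optimization problem, a solution is *$\gamma$-universal for $\rho$* if it is a $\gamma$-approximation in the metric $\psi\circ\rho$ for every concave transform $\psi$.

## 3 Technical Overview

Lower bounds are proved in Appendix A. Full algorithms and proofs are in Appendices B–F.

**Overview of Metrize (Appendix B).** The algorithm scans an $(\alpha,D)$-sorted ordering and assigns nondecreasing weights to the edges. A path of early edges whose endpoints form a later pair certifies that the true lengths have not grown much. We make each weight as large as these certificates allow, with a slack factor of $2\alpha$. The proxy is the resulting shortest-path metric.

The analysis shows that, from any position onward, true lengths grow no faster than the weights, up to one constant factor and a shift of $O(D)$ positions. The slack keeps these losses from accumulating. Each starting position therefore gives an affine upper bound on $d$ in terms of $\rho$. The minimum of these bounds is the concave function $f$.

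**Theorem 3.1.** *From any $(\alpha,D)$-sorted ordering of $E(V)$, one can compute an $(11\alpha^2,2D)$-proxy in deterministic polynomial time, with no further queries. Hence $O(n^2\log n)$ queries give an $(11,O(\log n))$-proxy with high probability, and an $(11,0)$-proxy if the oracle is perfect.*

**Overview of Sort-D (Appendix C).** In a doubling metric we sort only a near-linear set $H$ of edges. Every other edge is represented by a *bundle* of edges of $H$ of almost the same length. A bundle is large enough that its median position is reliable despite the noise. We find the bundles by divide and conquer. Each comparison against a ring separator supplies bundles for a $1/\mathrm{polylog}\,n$ fraction of the remaining edges at a point.

**Theorem 3.2.** *For fixed doubling dimension $\delta$, a polynomial-time algorithm uses $n(\log n)^{O(\delta+1)}$ queries and returns, with high probability, a $(176,(\log n)^{O(\delta+1)})$-proxy. With a perfect oracle it returns a $(176,0)$-proxy.*

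**Optimization with a proxy (Appendix D).** A universal solution for $\rho$ is good for the unknown $f$. Conversely, an algorithm that cannot distinguish concave transforms must return a universal solution.

**Theorem 3.3.** *Fix $V$ and a finite set of solutions. Suppose that $\mathrm{cost}(S,d)\ge0$ is continuous and nondecreasing in $d$, and that $\mathrm{cost}(S,cd)=c\cdot\mathrm{cost}(S,d)$ for $c>0$. Consider deterministic algorithms with a perfect oracle, unlimited time and no bound on the spread.*

1. *If such an algorithm has ratio $\gamma$, then every metric has a $\gamma$-universal solution.*
2. *If every metric has a $\gamma$-universal solution, then some such algorithm has ratio $11\gamma$.*

It remains to construct universal solutions. For sums of edge lengths, it is enough to handle all truncations $\min(\rho,\Delta)$. We solve each truncated instance and keep its short edges. We then combine a subsequence of these partial solutions whose costs grow geometrically while their unmet demands shrink geometrically.

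**Theorem 3.4.** *Consider minimum-cost perfect matching, general or bipartite, or any constrained forest problem of Goemans and Williamson [12]. From an $(a,L)$-proxy one can compute in polynomial time a feasible solution $F$ such that*

1. *$d(F)\le O(a)\,(\mathrm{OPT}+L\cdot\operatorname{diam}V)$, and*
2. *all but the $O(L)$ longest edges of $F$ have total length $O(a)\,\mathrm{OPT}$.*

*In particular, a perfect oracle gives a deterministic constant-factor approximation.*

**Hierarchical clustering (Appendix E).** We build a tree on $\rho$ whose largest clusters, at each scale, cover as many points as the best sets of somewhat smaller diameter. A concave transform preserves this property.

**Theorem 3.5.** *From an $(a,L)$-proxy one can compute in polynomial time two nested sequences of partitions of $V$, with the following guarantees for every $k<n$.*

1. *The first has a partition into at most $k+L$ parts, each of diameter at most $162a\,\mathrm{OPT}_k^\infty$.*
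2. *The second has a partition into $O(k\log n+L)$ parts. Choosing any center in each part gives a $4(162a)^p$-Coreset+ for all $p\ge1$ simultaneously.*

*In both cases the algorithm identifies the partition for each $k$.*

## 4 Conclusion

A proxy separates the use of the oracle from the design of the optimization algorithm. Once it has been computed, the remaining task is simultaneous approximation in a known metric. Three questions remain open: the best constant in Theorem 3.1, whether the exponent in Theorem 3.2 can be made independent of $\delta$, and whether its running time can also be made near-linear.

## A Lower Bounds in the R-model

**Theorem A.1.** *Fix $a\ge1$ and let $L+2\le n/2$.*

1. *If all error probabilities equal a constant $\varphi>0$, then computing an $(a,L)$-proxy with high probability requires $L=\Omega(\log n)$, regardless of the number of queries.*
2. *Even with a perfect oracle, computing an $(a,L)$-proxy with probability $1/2$ requires $\Omega(n^2/(L+1))$ queries.*

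*Proof.* Put $\varepsilon=1/(2a)$. In each instance below, some disjoint pairs are short and all other distances equal $1$. This always defines a metric.

(1) Fix $L+2$ disjoint pairs. In instance $I$ they all have length $\varepsilon^2$. In instance $I_i$, the $i$-th pair $e$ is lengthened to $\varepsilon$. For any proxy of $I_i$, (P1) and (P2) give one of the other $L+1$ pairs, say $e'$, with
$$f(\rho(e'))\le a\varepsilon^2<\varepsilon\le f(\rho(e)).$$
So $e$ is not $\rho$-shortest among the fixed pairs.

On $I$, there is an $i$ such that the $i$-th pair is $\rho$-shortest among them with probability at least $1/(L+2)$. The correct answers in $I$ and $I_i$ differ on at most $L+1$ comparisons. Comparing likelihoods, the failure probability on $I_i$ is at least
$$\frac1{L+2}\Big(\frac{\varphi}{1-\varphi}\Big)^{L+1}.$$
This is $n^{-\Omega(1)}$ only if $L=\Omega(\log n)$.

(2) Give length $\varepsilon$ to $L+1$ uniformly random disjoint pairs. By (P1) and (P2), every $\rho$-shortest edge of a proxy is one of them. Fix the coins of a $q$-query algorithm and run it on the uniform metric. Consider the edges it queries, together with one shortest edge of its output. If none of these at most $2q+1$ edges is planted, the run on the planted instance is identical and fails. The success probability is therefore at most $(2q+1)(L+1)/N$. ∎

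**Remark A.2.** Under noise, Theorem 3.4 must allow some exceptional edges. Pair up $n-4$ points at distance $\varepsilon/2$. On the other four, put $d(w,x)=d(y,z)=\varepsilon$ and $d(w,y)=d(x,z)=1-\varepsilon$. Let all remaining distances be $1$. Exchanging $x$ and $y$ changes the optimal matching, but changes at most six correct answers. On one of the two instances, any algorithm therefore has ratio at least $(1-\varepsilon)/(n\varepsilon)$ with constant probability.

## B Algorithm for General Metrics

### B.1 Metrize

The input is an $(\alpha,D)$-sorted ordering $e_1,\dots,e_N$. Edge $e_t$ receives a weight $g_t$. For a simple path $P$, let $g(P)$ be its total weight, and let $d[P]$ be the true distance between its endpoints.

A *$t$-witness* is a simple path that uses only edges from $\{e_1,\dots,e_{t-1}\}$ and whose endpoints form a pair $e_j$ with $j\ge t+D$.

1. *Initialization.* Set $g_1=1$.
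2. *Weights.* For $t=2,\dots,N$, set
$$g_t=\begin{cases}2\alpha\cdot\min\{g(P):P\text{ is a }t\text{-witness}\}&\text{if a }t\text{-witness exists},\\ \Phi\,g_{t-1}&\text{otherwise.}\end{cases}$$
3. *Output.* Return the shortest-path metric $\rho$ of the weights $g$.

Each step is an all-pairs shortest-path computation. Each weight is at most $\max(\Phi,2\alpha n)$ times the largest earlier one, so for rational $\alpha$ all numbers have polynomial length.

### B.2 Analysis

**Lemma B.1.** *The weights are nondecreasing.*

*Proof.* If there is no $t$-witness, then $g_t\ge g_{t-1}$ directly. Otherwise let $P$ be a $t$-witness. Either $P$ contains $e_{t-1}$, or $P$ is a $(t-1)$-witness. In both cases $2\alpha g(P)\ge g_{t-1}$. ∎

For $t\ge1$ define
$$h_t=\min\{d(e_j):j\ge t+D\},$$
with $h_t=\operatorname{diam}V$ when $t+D>N$. The sequence $h$ is nondecreasing. By sortedness and the bound on the spread,
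$$d(e_t)\le\alpha h_t,\qquad h_{t+1}\le\Phi h_t. \tag{1}$$

For the next two lemmas, fix $s\in\{1,\dots,N\}$ and put
$$h^*=h_{s+D},\qquad\lambda=h^*/g_s.$$
Call $e_i$ *tame* if $h_i\le h^*+6\alpha\lambda g_i$.

**Lemma B.2.** *If all edges of a simple path $P$ are tame, then*
$$d[P]\le\alpha h^*+10\alpha^2\lambda\,g(P).$$

*Proof.* Call a path *light* if its weight is less than $g_s/(2\alpha)$. We first show that a light path $Q$ has $d[Q]\le\alpha h^*$. This is clear if $Q$ has no edges. Otherwise, by Lemma B.1, all its edges have index less than $s$. It cannot be an $s$-witness, since that would give $g_s\le2\alpha g(Q)<g_s$. Its endpoints therefore form a pair $e_j$ with $j<s+D$, and (1) gives $d[Q]\le\alpha h_j\le\alpha h^*$.

Now repeatedly cut from $P$ the shortest prefix that is not light. This splits $P$ into blocks and a light remainder. Each block $B$ consists of a light path followed by one tame edge $e_i$. Since $B$ is not light, $h^*=\lambda g_s\le2\alpha\lambda g(B)$. Hence
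$$d[B]\le\alpha h^*+\alpha h_i\le2\alpha h^*+6\alpha^2\lambda g(B)\le10\alpha^2\lambda g(B).$$
Sum over the blocks and add $\alpha h^*$ for the remainder. ∎

The next lemma bounds the growth of the true lengths by the growth of the weights.

**Lemma B.3.** *For $s\le t\le N$ we have $h_t\le6\alpha\lambda g_t$. Consequently every edge is tame.*

*Proof.* Edges of index $i<s$ are tame because $h_i\le h^*$. We use induction on $t$. For $t=s$ we have $h_s\le h^*=\lambda g_s$.

Let $t>s$. If there is no $t$-witness, then
$$h_t\le\Phi h_{t-1}\le6\alpha\lambda\Phi g_{t-1}=6\alpha\lambda g_t.$$
Otherwise take a $t$-witness $P$ with $g(P)=g_t/(2\alpha)$. Its edges are tame by induction. Its endpoints form a pair of index at least $t+D$, so $h_t\le d[P]$. Lemmas B.2 and B.1 give
$$h_t\le\alpha\lambda g_s+5\alpha\lambda g_t\le6\alpha\lambda g_t.\qquad∎$$

**Putting everything together.** Define
$$f(x)=\min_{1\le s\le N}\ \alpha h_{s+D}\Big(1+\frac{10\alpha x}{g_s}\Big).$$
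This is a minimum of positive increasing affine functions, so it is a concave transform.

For an edge $e$, apply Lemmas B.2 and B.3 to a $g$-shortest path between its endpoints. They bound $d(e)$ by the $s$-th term of $f(\rho(e))$, for every $s$. This proves (P1).

For (P2), use $\rho(e_i)\le g_i$ and take $s=i$:
$$f(\rho(e_i))\le\alpha(1+10\alpha)h_{i+D}\le11\alpha^2h_{i+D}.$$
Fix $\tau$, and let $j$ be the last index with $d(e_j)\le\tau$. If there is none, (P2) is vacuous. For $i\le j-2D$ we have $h_{i+D}\le d(e_j)\le\tau$. So only the at most $2D$ indices in $(j-2D,j]$ can be exceptions.

**Query Complexity.** By Lemma 2.1, $O(n^2\log n)$ queries give a $(1,O(\log n))$-sorted ordering with high probability. A perfect oracle gives a $(1,0)$-sorted ordering. This proves Theorem 3.1. ∎

## C Bounded Doubling Dimension

We compute a $(4,\mathrm{polylog}\,n)$-sorted ordering of $E(V)$ and then apply Theorem 3.1. We may assume that $n$ is large in terms of $\delta$.

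### C.1 Sorting in adaptive rounds

The edges we sort will depend on earlier answers. Because errors persist, Lemma 2.1 cannot simply be applied again to edges that were already compared.

**Lemma C.1.** *Suppose that a set $H$ of edges grows in $R=\mathrm{polylog}\,n$ adaptive rounds, with at least $n$ new edges per round, and that the oracle is used for no other purpose. With high probability, one can produce a $(1,O(R\log n))$-sorted ordering of the current set after every round. The total number of queries is $O(R|H|\log n)$, where $H$ is the final set.*

*Proof.* Let $B_r$ be the batch added in round $r$. No comparison involving its edges has been made. Conditioned on the history, all errors in such comparisons therefore have their original independent distribution.

Sort $B_r$ using Lemma 2.1(1), and store this ordering. For each $i<r$, use Lemma 2.1(2) to locate every edge of $B_r$ in the stored ordering of $B_i$, and every edge of $B_i$ in that of $B_r$. These searches use only comparisons between $B_i$ and $B_r$, whose errors are independent of both orderings. Two searches may share a comparison, but no search takes another's output as input.

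A union bound shows that all sorts and searches succeed with probability $1-O(R/n)$. We then know the rank of every edge in every batch within $O(\log n)$. Summing gives its rank in the current set within $O(R\log n)$. Ordering by these estimates at most doubles the error. ∎

**Parameters.** Put $\ell=\lceil\log_2n\rceil$ and $\eta=1/(1000\ell)$. By the doubling property, every set $W\subseteq V$ splits into at most
$$K=\big\lceil2^{\delta\lceil\log_2(2/\eta)\rceil}\big\rceil$$
parts of diameter at most $\eta\operatorname{diam}W$. The algorithm will use $R=O(K^2\log^2n)$ rounds. Choose $D=O(R\log n)$ so that Lemma C.1 gives $(1,D)$-sorted orderings. With a perfect oracle, sort exactly and take $D=1$. Finally, put
$$m=2D+1,\qquad\sigma=\frac{1+128\eta}{1-128\eta}.$$
Then $\sigma^\ell\le e^{0.3}<2$.

### C.2 Bundles and small subsets

A *$\kappa$-bundle* for an edge $e$ is a set of $m$ edges of $H$ with lengths in $[d(e)/\kappa,\ \kappa d(e)]$. A set $A\subseteq V$ is *$\kappa$-covered* if every edge of $E(A)\setminus H$ has been assigned a $\kappa$-bundle.

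**Lemma C.2.** *If $A$ is $2$-covered, then a $(1,D)$-sorted ordering of $H$ yields a $(4,D)$-sorted ordering of $E(A)$ without further queries.*

*Proof.* Insert each $e\in E(A)\setminus H$ directly after the median member of its bundle. Order edges inserted at the same place arbitrarily.

In the ordering of $H$, the last member of the bundle is at least $D$ places after the median. So every edge of $H$ before $e$ has length at most $2d(e)$. Symmetrically, every edge of $H$ at or after the median has length at least $d(e)/2$.

It follows that if $e$ precedes $e'$ and at least one of them was inserted, then $d(e)\le4d(e')$. When both were inserted, compare each with the median of the bundle of $e'$.

Now take two edges of $H$ that are at least $D$ places apart in the extended ordering. If an inserted edge lies between them, the two factor-$2$ bounds give a factor of $4$. Otherwise they were already $D$ places apart in $H$. Restricting to $E(A)$ completes the proof. ∎

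Given a $(4,D)$-sorted ordering of $E(X)$, the *list* of $c\in X$ orders the points $y\in X\setminus\{c\}$ by the position of $\{c,y\}$. The procedure $\mathrm{Shrink}(X)$ sets $q=\lfloor|X|/(4K)\rfloor$ and chooses the point $c$ whose $q$-th edge is earliest. It returns the set $Y$ consisting of $c$ and the first $q$ points of its list.

**Lemma C.3.** *Suppose that $q\ge D+1$. Let $T$ consist of the last $\lceil|X|/4\rceil$ points in the list of $c$. Then*
$$\operatorname{diam}Y\le8\eta\operatorname{diam}X,\qquad\operatorname{diam}Y\le64\eta\,d(c,y)\quad\text{for all }y\in T.$$

*Proof.* Let $W\subseteq X$ have at least $|X|/2$ points. It contains a set $U$ with $\operatorname{diam}U\le\eta\operatorname{diam}W$ and $|U|\ge2q\ge q+D+1$. A point $u\in U$ has at least $q+D$ edges inside $U$. The last of them is at least $D$ places after the $q$-th edge of $u$, and hence at least $D$ places after every edge from $c$ to $Y$. Those edges therefore have length at most $4\operatorname{diam}U$, and
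$$\operatorname{diam}Y\le8\eta\operatorname{diam}W.$$

Taking $W=X$ gives the first claim. For the second, let $W$ consist of $c$ and the first $\lfloor|X|/2\rfloor$ points of its list. Each $y\in T$ comes at least $|X|/4-1\ge D$ places after these points. Thus $\operatorname{diam}W\le8d(c,y)$. ∎

### C.3 Sort-D

Start with $H=\emptyset$. Merge the singletons of $V$ along a balanced binary tree with $\ell$ levels. To merge $A$ and $B$, first order $E(A)$ by Lemma C.2. Then, for each $x\in B$, set $X=A$ and repeat the following steps while $|X|\ge16K^2m$.

1. *Separator.* Compute $Y=\mathrm{Shrink}(X)$, with $c$ and $T$ as in Lemma C.3. Compute $Z=\mathrm{Shrink}(Y)$. Choose $Z_0\subseteq Z$ of size $m$, and let $r$ be the last edge of $E(Y)$.
2. *Test.* Add $r$ and the edges $\{x,z\}$, $z\in Z_0$, to $H$. Update the ordering of $H$.
3. *Near case.* If the median of these $m$ edges at $x$ precedes $r$, remove $T$ from $X$. For each $y\in T$, consider the edges $\{z,y\}$, $z\in Z_0$. If they all lie in $H$, make them the bundle of $\{x,y\}$. Otherwise one of them has a bundle, which we copy to $\{x,y\}$.
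4. *Far case.* If the median follows $r$, remove $Z$ from $X$. For each $y\in Z$, make $\{\{x,z\}:z\in Z_0\}$ the bundle of $\{x,y\}$.

When the loop ends, add all edges from $x$ to the remaining set $X$ to $H$, and update the ordering.

All loops on one level of the merge tree run in parallel and share their rounds. Pad each batch with unused edges so that it has at least $n$ new edges. After the last merge, order $E(V)$ by Lemma C.2.

### C.4 Analysis

Condition on the success of Lemma C.1.

**Lemma C.4.** *After level $i$, every current set is $\sigma^i$-covered.*

*Proof.* The claim is trivial for $i=0$. Assume it for $i-1$. Since $\sigma^{i-1}<2$, the ordering of $E(A)$ is $(4,D)$-sorted. The loop condition ensures that both calls to Shrink have $q\ge m$. So Lemma C.3 applies to both, and $Z_0$ exists.

At least $|Y|-1\ge D+1$ edges of $Y$ have length at least $\operatorname{diam}(Y)/2$. Indeed, take a diametral pair, and join every other point to the farther of its two endpoints. The earliest of these edges is at least $D$ places before $r$. Hence
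$$\operatorname{diam}(Y)/8\le d(r)\le\operatorname{diam}Y.$$

*Near case.* The first of the $m$ tested edges is at least $D$ places before $r$. So some $z\in Z_0$ has $d(x,z)\le\operatorname{diam}Y$. Then $x$ and all points of $Z_0$ are within $2\operatorname{diam}Y$ of $c$. By Lemma C.3, this is at most $128\eta\,d(c,y)$ for every $y\in T$. Thus $d(x,y)$ and all $d(z',y)$ with $z'\in Z_0$ lie in $(1\pm128\eta)\,d(c,y)$. They are within a factor $\sigma$ of one another, so $\{x,y\}$ receives a $\sigma^i$-bundle.

*Far case.* The last tested edge is at least $D$ places after $r$. So some $z\in Z_0$ has $d(x,z)\ge\operatorname{diam}(Y)/8$. Lemma C.3 gives
$$\operatorname{diam}Z\le8\eta\operatorname{diam}Y\le64\eta\,d(x,z).$$
All distances from $x$ to $Z$ are therefore within a factor $\sigma$ of one another.

Every other edge between $A$ and $B$ is added to $H$. Edges inside $A$ or $B$ keep their bundles. ∎

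**Query Complexity.** Each iteration removes at least a $1/(16K^2)$ fraction of $X$. A level therefore takes $O(K^2\log n)$ rounds. This justifies the choice of $R$, independently of $D$.

A test round adds $O(nm)$ edges, and the leftover sets add $O(nK^2m)$ edges per level. So $|H|=O(nmR)$, and Lemma C.1 uses
$$O(nmR^2\log n)=n(\log n)^{O(\delta+1)}$$
queries. The final ordering is $(4,D)$-sorted, so Theorem 3.1 gives a $(176,2D)$-proxy. With a perfect oracle the ordering is $(4,1)$-sorted, and hence $(4,0)$-sorted. This proves Theorem 3.2. ∎

## D Optimization with a Proxy

### D.1 Reduction to universal solutions

*Proof of Theorem 3.3.* (1) Let $S$ be the algorithm's output on a metric $\rho$. For any concave transform $\psi$ and any $\varepsilon>0$, the metric $\psi\circ\rho+\varepsilon\rho$ has the same oracle as $\rho$. So $S$ is a $\gamma$-approximation for it. Let $\varepsilon\to0$.

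(2) Sort the edges, and let $\rho_\Phi$ be the output of Metrize with parameter $\Phi$. There are finitely many solutions, so some $S$ is $\gamma$-universal for $\rho_\Phi$ for infinitely many integers $\Phi$. Fix such an $S$ for each ordering and return it. One of these integers exceeds the spread of $d$. For that integer, and for every solution $S'$,
$$\mathrm{cost}(S,d)\le\mathrm{cost}(S,f\circ\rho_\Phi)\le\gamma\,\mathrm{cost}(S',f\circ\rho_\Phi)\le11\gamma\,\mathrm{cost}(S',d).\qquad∎$$

For the rest of this appendix, solutions are edge sets and their cost is their total length. The next lemma handles noise.

**Lemma D.1.** *Let $F$ be $\gamma$-universal for an $(a,L)$-proxy $\rho$. Then $d(F)\le\gamma a(\mathrm{OPT}+L\operatorname{diam}V)$. Moreover, deleting at most $2\gamma L$ longest edges of $F$ leaves total length at most $2\gamma a\,\mathrm{OPT}$.*

*Proof.* Let $F^*$ be optimal for $d$. For $\tau>0$, the function $\psi=\min(f,a\tau)$ is a concave transform. By (P1), universality and (P2),
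$$\begin{aligned}\sum_{e\in F}\min(d(e),a\tau)&\le\gamma\sum_{e\in F^*}\psi(\rho(e))\\&=\gamma a\int_0^\tau\big|\{e\in F^*:f(\rho(e))>at\}\big|\,dt\\&\le\gamma a\int_0^\tau\Big(\big|\{e\in F^*:d(e)>t\}\big|+L\Big)\,dt\\&\le\gamma a(\mathrm{OPT}+L\tau).\end{aligned}$$
Taking $\tau=\operatorname{diam}V$ proves the first claim, and also the second when $L=0$. If $\mathrm{OPT}=0$, universality forces $F=\emptyset$. Otherwise take $\tau=\mathrm{OPT}/L$. The sum is then at most $2\gamma a\,\mathrm{OPT}$, so at most $2\gamma L$ of its terms equal $a\tau$. Delete the corresponding edges. ∎

### D.2 Constructing universal solutions

Call a problem *augmentable* if it has a family of partial solutions, closed under deleting edges, and an efficiently computable integer *deficiency* $u(F)\ge0$ with the following properties.

- A partial solution is feasible exactly when $u(F)=0$.
- Deleting an edge increases $u$ by at most $2$.
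- Given a metric $\rho$ and partial solutions $F,F'$, one can efficiently find an edge set $A$ such that $F\cup A$ is a partial solution and
$$|A|\le u(F),\qquad\rho(A)\le2\rho(F)+2\rho(F'),\qquad u(F\cup A)\le u(F'). \tag{2}$$

**Lemma D.2.** *If an augmentable problem has a polynomial-time $\beta$-approximation in every known metric, then a $24\beta$-universal solution can be computed in polynomial time.*

*Proof.* Interpolate a concave transform linearly through the origin and its values at the distances of $\rho$, and continue it as a constant. The result is a nonnegative combination of the functions $\min(x,\Delta)$, where $\Delta$ ranges over the distances of $\rho$. It therefore suffices to approximate the optimum $\mathrm{OPT}_\Delta$ of each metric $\min(\rho,\Delta)$.

*Candidates.* For each $\Delta$, compute a $\beta$-approximation for $\min(\rho,\Delta)$ and delete its edges of $\rho$-length greater than $\Delta$. The resulting partial solution $Q_\Delta$ satisfies
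$$\rho(Q_\Delta)+\tfrac12\Delta\,u(Q_\Delta)\le\beta\,\mathrm{OPT}_\Delta. \tag{3}$$
For the largest $\Delta$ it is feasible.

*Layers.* Scan the candidates in nondecreasing order of $\rho$-cost. Keep the first, and then keep a candidate only if its deficiency is less than half that of the last one kept. The last survivor is feasible.

Scan the survivors in reverse. Keep the first, and then keep a candidate only if its cost is less than one sixth that of the last one kept. List the result as $P_0,\dots,P_r$ in increasing order of cost. Then
$$\rho(P_{i-1})\le\rho(P_i)/6,\qquad u(P_i)\le u(P_{i-1})/2,\qquad u(P_r)=0.$$

For each candidate, the first scan retains one with no greater cost and at most twice the deficiency. For each survivor, the second scan retains one with no greater deficiency and at most six times the cost. So every $\Delta$ has an index $i$ with
$$\rho(P_i)\le6\rho(Q_\Delta),\qquad u(P_i)\le2u(Q_\Delta). \tag{4}$$

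*Augmentation.* Set $F_0=P_0$ and $F_i=F_{i-1}\cup A_i$, where $A_i$ is given by (2) for $F_{i-1}$ and $P_i$. Then $u(F_i)\le u(P_i)$, so $F_r$ is feasible. Also $\rho(F_i)\le4\rho(P_i)$ by induction, since
$$\rho(F_i)\le3\rho(F_{i-1})+2\rho(P_i)\le12\rho(P_{i-1})+2\rho(P_i)\le4\rho(P_i).$$

Fix $\Delta$ and choose $i$ by (4). At most $\sum_{j\ge i}u(P_j)\le2u(P_i)$ edges are added after step $i$. By (3) and (4),
$$\sum_{e\in F_r}\min(\rho(e),\Delta)\le4\rho(P_i)+2\Delta u(P_i)\le24\rho(Q_\Delta)+4\Delta u(Q_\Delta)\le24\beta\,\mathrm{OPT}_\Delta.\qquad∎$$

A *constrained forest problem* is specified by an efficiently computable function $\chi:2^V\to\{0,1\}$. It must satisfy $\chi(V)=0$, $\chi(S)=\chi(V\setminus S)$, and $\chi(S\cup S')\le\max(\chi(S),\chi(S'))$ for disjoint $S,S'$. Call $S$ *active* if $\chi(S)=1$. An edge set is feasible if it crosses every active cut, or equivalently if it has no active component. Steiner forest and $T$-join are examples.

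**Lemma D.3.** *Perfect matching, bipartite perfect matching and constrained forest problems are augmentable.*

*Proof. Matching.* The partial solutions are the matchings, and $u$ counts unmatched points. The first two properties are clear.

If $|F'|\le|F|$, take $A=\emptyset$. Otherwise $F\triangle F'$ contains at least $|F'|-|F|$ vertex-disjoint $F$-augmenting paths. Let $A$ join the two ends of each path directly. These ends are unmatched in $F$, and in the bipartite case they lie on opposite sides. So $F\cup A$ is a matching with at least $|F'|$ edges. The triangle inequality gives $\rho(A)\le\rho(F)+\rho(F')$.

*Forests.* Every edge set is a partial solution, and $u$ counts active components. Deleting an edge splits at most one component, so it increases $u$ by at most $2$.

In each component $C$ of $F\cup F'$, choose one point from each active component of $F$. Join the chosen points by a path obtained by shortcutting a doubled spanning tree of $C$. The union $A$ of these paths satisfies the first two inequalities of (2).

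Let $U$ be the union of the active components of $F$ inside $C$. It is the only component of $F\cup A$ inside $C$ that can be active. The set $C\setminus U$ is a disjoint union of inactive sets, so it is inactive. If $C$ contains no active component of $F'$, then $C$ and $V\setminus C$ are inactive. In that case $V\setminus U=(V\setminus C)\cup(C\setminus U)$ is inactive, and so is $U$. Hence $u(F\cup A)\le u(F')$. ∎

We may take $\beta=1$ for matching [8, 17] and $\beta=2$ for constrained forests [12]. Lemmas D.1–D.3 now prove Theorem 3.4. With a perfect oracle, the ratios are $264$ and $528$ respectively. ∎

**Remark D.4.** Theorem 3.4 needs no bound on the spread. Metrize and the algorithms above only add, subtract and compare lengths, and multiply them by rational constants. They can therefore be run on polynomials in an indeterminate $\Phi$, deciding each comparison by the leading coefficient of the difference. This run agrees with the run for every sufficiently large numerical $\Phi$.

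## E Hierarchical Clustering

### E.1 The tree

Scale $\rho$ so that its smallest nonzero distance is $1$. Level $0$ consists of the singletons. To form level $j+1$, join two level-$j$ clusters if they contain points at $\rho$-distance at most $9^j$. Then repeat the following in the graph induced by the remaining clusters.

1. Choose a cluster whose closed neighborhood contains the most points.
2. Merge all clusters within two hops of it, and remove them from the graph.

Two points of a new cluster are connected through at most five old clusters and four links. By induction, level-$j$ clusters have $\rho$-diameter at most $9^j$. Once a level equals $\{V\}$, all later levels do too.

Let $z_k(j)$ be the number of points outside the $k$ largest clusters of level $j$.

### E.2 Analysis

**Lemma E.1.** *The $k$ largest clusters of level $j+1$ contain at least as many points as the union of any $k$ sets of $\rho$-diameter at most $9^j$.*

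*Proof.* The level-$j$ clusters that meet one such set form a clique. Identify a collection of clusters with its set of points. We show by induction on $k$ that the first $k$ merged groups contain at least as many points as any union $U$ of $k$ cliques.

Let $S$ be the first chosen neighborhood and $G$ the first group. If one of the cliques, say $Q$, meets $S$, then $Q\subseteq G$. Otherwise take any one of the cliques as $Q$. Then $S\subseteq G\setminus U$, and $|S|\ge|Q|$ by the greedy choice. In both cases
$$|G|\ge|Q\cup(U\cap G)|.$$
The rest of $U$ is covered by $k-1$ cliques of the remaining graph, so induction applies. ∎

**Lemma E.2.** *Let $|C|\le k$, let $\tau>0$, and let $b=|\{v:d(v,C)>\tau\}|$. Some level $j$ has $z_k(j)\le b+L$, and all its clusters have $d$-diameter at most $162a\tau$.*

*Proof.* For $v\notin C$, let $e_v$ join $v$ to a $d$-nearest point of $C$. These edges are distinct. Call $v$ *good* if $f(\rho(e_v))\le a\tau$. By (P2), at most $b+L$ points outside $C$ are not good. If no point is good, take $j=0$.

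Otherwise let $t$ be the largest value of $\rho(e_v)$ over good points. The centers and the good points lie in at most $k$ sets of $\rho$-diameter at most $2t$. Choose $j$ with $2t\le9^{j-1}<18t$. Lemma E.1 gives $z_k(j)\le b+L$. By (P1), each cluster of level $j$ has $d$-diameter at most
$$f(162t)\le162f(t)\le162a\tau.\qquad∎$$

*Proof of Theorem 3.5.* (1) Apply Lemma E.2 to an optimal $k$-center solution with $\tau=\mathrm{OPT}_k^\infty$. The resulting level has at most $k+L$ clusters. The lowest level with at most $k+L$ clusters therefore satisfies the diameter bound.

(2) Let $j(k,z)$ be the lowest level with $z_k(j)\le z$. For $k=1,2,4,\dots$ in turn, keep all earlier marks and also mark

- every cluster of level $j(k,2L)$, and
- the $k$ largest clusters of level $j(k,2^i)$, for each $i=0,\dots,\lceil\log_2n\rceil$.

After stage $k$, let $\mathcal P_k$ group the points by their smallest marked cluster. For other values of $k$, use the next power of two. The clusters form a laminar family, so adding marks refines the partition.

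The level $j(k,2L)$ is nonincreasing in $k$. Among the fully marked levels, only the latest is therefore needed to describe $\mathcal P_k$, and it has at most $k+2L$ clusters. The other marks number $O(k\log n)$ in total. This gives the bound on the number of parts.

Let $\Delta(v)$ be the $d$-diameter of the part containing $v$. Fix $C$ with $|C|\le k$ and $\tau>0$, and take $b$ and $j$ from Lemma E.2.

If $b\le L$, then $j(k,2L)\le j$, so every point has $\Delta(v)\le162a\tau$. If $b>L$, choose the least $i$ with $2^i\ge\min(b+L,n)$. Then $j(k,2^i)\le j$, so at most $2^i\le4b$ points have $\Delta(v)>162a\tau$. In both cases,
$$|\{v:\Delta(v)>162a\tau\}|\le4\,|\{v:d(v,C)>\tau\}|.$$
Integrating against $p\tau^{p-1}\,d\tau$ gives
$$\sum_v\Delta(v)^p\le4(162a)^p\sum_vd(v,C)^p.$$
Take $C$ to be optimal. ∎

## F Sum of Radii and Spanning Trees

The last two problems named in [22] have short direct answers.

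**Proposition F.1.** *With a perfect oracle, the best approximation ratio for sum-of-radii clustering with at most $k$ clusters is $\Theta(k)$. The lower bound holds even for randomized algorithms that may use any number of clusters below $n/k$. Under noise, an $(a,L)$-proxy gives ratio $O(a(k+L))$ with $k+L$ clusters.*

*Proof.* The optimal sum of radii is at least $\mathrm{OPT}_k^\infty$, so Theorem 3.5(1) gives both upper bounds.

For the lower bound, let $k\ge2$ and take $k$ groups of $n/k$ points, with distance $1$ between groups. Distances within groups are $1/k^2$ in the first instance and $1/2$ in the second. The two oracles are identical.

A clustering that mixes two groups costs at least $1$, while the optimum of the first instance is at most $1/k$. A clustering that mixes no groups and has fewer than $n/k$ clusters has a nonsingleton cluster in every group. It costs at least $k/2$ in the second instance, whose optimum is at most $1$. On one of the two instances, the ratio is therefore at least $k/2$ with probability at least $1/2$. ∎

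For spanning trees, the exceptional edges of Theorem 3.4 can be avoided in expectation.

**Proposition F.2.** *If all error probabilities equal a known constant $\varphi<1/4$, then $O(n^2\log n)$ queries give a spanning tree of expected length $\mathrm{OPT}+O(\operatorname{diam}V)=O(\mathrm{OPT})$.*

*Proof.* Choose $s$ uniformly from $\{0,\dots,N\}$. Add $s$ dummy items below all edges and $N-s$ above them, and simulate their comparisons with persistent error probability $\varphi$. Shuffle the $2N$ items and sort them by Lemma 2.1(1). Run Kruskal's algorithm [9] on the induced ordering of the edges.

Let $c(r)$ count the items of rank at most $r$ that are placed after position $r$. The same number of items of greater rank are placed in the first $r$ positions. Since the noise is uniform, the random function $c$ is independent of $s$.

The sum $\sum_r c(r)$ is at most the total dislocation. Its expectation is $O(N)$, because the failure event has probability $O(1/N)$ and total dislocation is always $O(N^2)$. Hence $\mathbb E[c(s+r)]=O(1)$ for every fixed $r$.

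Fix $\tau$. Call the edges of length at most $\tau$ short, and let there be $r$ of them. Let $\nu$ be the size of a spanning forest of the short edges, and put $c=c(s+r)$. The first $s+r$ positions omit at most $c$ short edges and contain at most $c$ long edges. So Kruskal's algorithm selects at least $\nu-c$ edges from these positions, of which at least $\nu-2c$ are short.

A minimum spanning tree has exactly $\nu$ short edges. Our tree therefore has at most $2c$ more long edges. Take expectations and integrate over $\tau\in[0,\operatorname{diam}V]$. Finally, $\operatorname{diam}V\le\mathrm{OPT}$. ∎
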